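# SHAP scores fail more pervasively with three classes than with two

Claude

*Autonomous unpublished manuscript*

## Abstract

SHAP scores can rank first a feature that is irrelevant to a prediction. Recent work found misleading scores for Boolean classifiers as well as for regression models, so the problem is not caused by reading classes as numbers. Each of those examples, however, concerns one sample. This paper asks how many samples must escape the problem, for a single model on $n$ Boolean features. The answer depends sharply on the number of output values. First, for large $n$, every Boolean classifier has at least $2^{n/16}$ samples whose top-ranked features are all relevant. Second, a Boolean classifier can mislead on all but $(3/\sqrt[3]{4}+o(1))^n$ samples, and this constant is optimal when $o(n)$ features are responsible. Third, with three numeric classes the number of exceptions can drop to $2^{O(\log^4 n)}$. Finally, for regression models the least possible number of exceptions is exactly $n+1$, for all $n\ge73$.

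## 1 Introduction

SHAP scores (Lundberg and Lee 2017) apply Shapley values (Shapley 1953) to explain the predictions of machine learning models. A decision-maker will usually look first at the feature with the largest absolute score. That feature can be *irrelevant*, meaning that it occurs in no formal explanation of the prediction (Huang and Marques-Silva 2023b). This failure is known as issue I5.

Létoffé, Huang, and Marques-Silva (2024) consider the objection that such failures come from treating classes as numbers. They answer it with misleading scores both for Boolean classifiers and for increasingly regular regression models. In their results, failure is pervasive across *models*: each model comes with one target sample.

A deployed model is explained on many samples, which suggests a different measure of pervasiveness. How few of the $2^n$ samples of one model can be free of I5? Does the numeric reading of classes matter for this count?

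This paper shows that it matters a great deal. The results, for large $n$, are as follows.

| Models | Least number of samples without I5 |
|---|---|
| Two classes | between $2^{n/16}$ and $1.89^n$ |
| Two classes, I5 caused by only $o(n)$ features | $(3/\sqrt[3]{4}+o(1))^n=(1.8898\ldots+o(1))^n$ |
| Three numeric classes | at most $2^{O(\log^4 n)}$ |
| Regression | exactly $n+1$ |

Thus two-class models have an exponential guarantee, with no assumption on their structure or class balance, and one additional class destroys it. All proofs are in the supplemental materials.

## 2 Preliminaries

**Models and samples.** The features are $\mathcal F=\{1,\dots,n\}$. They are Boolean, independent and uniformly distributed. A point is identified with the set $v\subseteq\mathcal F$ of its features of value 1. We write $\oplus$ for symmetric difference, and $i$ for $\{i\}$ in set operations.

A model is a non-constant function $\tau:2^{\mathcal F}\to\mathbb R$. The sample $(v,\tau(v))$ is identified with $v$. A Boolean classifier takes values in $\{0,1\}$. Logarithms have base 2, and $H$ denotes entropy, with $H(p)$ the binary entropy function.

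**SHAP scores.** Let $\upsilon_v(S)$ be the mean of $\tau$ over the points that agree with $v$ on $S$. The SHAP score of feature $i$ is
$$\mathrm{Sc}_i(v)=\sum_{S\subseteq\mathcal F\setminus i}\frac{|S|!\,(n-|S|-1)!}{n!}\bigl(\upsilon_v(S\cup i)-\upsilon_v(S)\bigr).$$
The scores are linear in $\tau$ and satisfy *efficiency*: $\sum_i\mathrm{Sc}_i(v)=\tau(v)-\mathbf E[\tau]$. A feature is *top* at $v$ if it attains $M(v):=\max_i|\mathrm{Sc}_i(v)|$.

**Relevancy.** A contrastive explanation (CXp) at $v$ is a subset-minimal set $T$ with $\tau(v\oplus T)\ne\tau(v)$. For regression, this is the definition of Létoffé et al. with a similarity threshold smaller than every gap between distinct outputs. A feature is *relevant* at $v$ if it lies in some CXp. Equivalently, it lies in some abductive explanation (Ignatiev et al. 2020).

A sample exhibits *I5* if it has a unique top feature and that feature is irrelevant. We call a sample *faithful* if all of its top features are relevant, and write $\mathcal G$ for the set of faithful samples. Faithful samples are free of I5. Every two-valued model is an affine image of a Boolean classifier with the same top features and the same CXps.

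**Running example.** Let $n=3$, $\rho(\emptyset)=9$, and $\rho(v)=\max v$ otherwise. All four samples with $|v|\ge2$ exhibit I5.

| $v$ | Relevant features | $24\,\mathrm{Sc}_1$ | $24\,\mathrm{Sc}_2$ | $24\,\mathrm{Sc}_3$ |
|---|---|---|---|---|
| $\{1,2\}$ | 2, 3 | **−16** | −7 | −7 |
| $\{1,3\}$ | 3 | **−16** | 5 | 5 |
| $\{2,3\}$ | 3 | 8 | **−13** | −1 |
| $\{1,2,3\}$ | 3 | **−8** | −5 | 7 |

**Related work.** Huang and Marques-Silva (2023a) count misleading samples experimentally, on small classifiers. Later constructions guarantee one misleading sample, for arbitrarily many features or for non-Boolean outputs (Huang and Marques-Silva 2023b,c; Létoffé et al. 2024).

Arenas, Rodriguez-Reveco, and Schild (2027) bound the score of an irrelevant feature, tightly for decision trees of a given depth, and measure ranking errors on trained models. Their bound certifies the relevance of features with large scores, but it weakens as the depth grows. Bhattacharjee, Frohnapfel, and von Luxburg (2025) use the scores over an entire product space to decide whether a feature can be discarded globally. We know of no published lower bound on the number of samples free of I5, nor of a separation by the number of classes.

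## 3 SHAP Scores & Potentials

Counting samples requires relating the scores at different points. Define
$$k(d)=k_n(d)=\int_0^{1/2}p^d(1-p)^{n-1-d}\,dp\quad(0\le d<n),\qquad k(n)=0,$$
$$U(d)=\sum_{e=d}^{n}k(e),\qquad u(v)=\sum_b\tau(b)\,U(|v\oplus b|).$$
We call $u$ the *potential* of the model.

**Lemma 1.** For all $v$ and $i$,
$$\mathrm{Sc}_i(v)=u(v)-u(v\oplus i)=\sum_{b:\,i\notin v\oplus b}\tau(b)k(|v\oplus b|)-\sum_{b:\,i\in v\oplus b}\tau(b)k(|v\oplus b|-1),\tag{1}$$
$$(n+1)\mathrm{Sc}_i(v)=\sum_{j\ne i}\mathrm{Sc}_i(v\oplus j)+\tau(v)-\tau(v\oplus i).\tag{2}$$

These identities adapt known ideas. The integral comes from Owen (1972), and potentials for Shapley values from Hart and Mas-Colell (1989). The same kernel and Laplacian equation appear, on the cube of coalitions, in Stern and Tettenhorst (2019, Proposition 3.9 and Theorem 3.11).

**Lemma 2.** If $v\notin\mathcal G$, then $(n+2)M(v)\le\sum_jM(v\oplus j)$. If $B$ is the smaller class of a Boolean classifier, then $|\mathcal G|\ge2|B|/n$.

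The last tool is an instance of the shifting technique of extremal set theory.

**Lemma 3.** Let $i,j\in v$. Suppose that $\tau(c\cup j)\ge\tau(c\cup i)$ for all $c\subseteq\mathcal F\setminus\{i,j\}$, strictly for some $c$. Then $\mathrm{Sc}_i(v)<\mathrm{Sc}_j(v)$.

## 4 Pervasiveness of Misleading SHAP Scores

### 4.1 Classification – Two Classes

**Proposition 1.** For all sufficiently large $n$, every Boolean classifier on $n$ features has at least $2^{n/16}$ faithful samples.

Lemma 2 settles the case where both classes are large. It uses only that flipping an irrelevant feature preserves the prediction. Such an argument cannot prove Proposition 1, because a conjunction has just $n+1$ samples at which any single flip matters.

The case of a small class $B$ needs the full definition of relevancy. Fix a set $X$ of features, and measure the distance to $B$ on $X$ alone. Flipping an irrelevant feature never decreases this distance. Hence, at a point maximizing $u$ among the points far from $B$ on $X$, no irrelevant flip increases $u$. We show that every top feature does increase $u$ there, so the point is faithful. Varying $X$ yields exponentially many such points.

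### 4.2 Classification – Few Misleading Features

One might hope that a constant fraction of all samples is faithful. The next example shows that the fraction can be exponentially small.

**Example 1.** Let $m=n-1$, let $r$ be slightly larger than $m/3$, and let $C$ be a sparse random family of $(r+2)$-subsets of $\{1,\dots,m\}$. For $y\subseteq\{1,\dots,m\}$, put
$$\kappa_2(y)=[y\in C],\qquad\kappa_2(y\cup n)=[y\in C]+[\,|y|\le r\,].$$
The ball $|y|\le r$ gives feature $n$ the largest score. The family $C$ contributes little to any score. However, it lies between each distant point and the ball, which makes feature $n$ irrelevant.

**Proposition 2.** There exist Boolean classifiers for which feature $n$ is irrelevant, and is the unique top feature, on all but $2^{(H(1/3)+o(1))n}$ samples.

Here $2^{H(1/3)}=3/\sqrt[3]4<1.89$. As in the construction for I5 of Létoffé et al., one designated feature causes the issue. Even $o(n)$ such features cannot improve the constant.

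**Proposition 3.** Consider Boolean classifiers together with sets $I$ of $o(n)$ features. Let $\mathcal G_I$ be the set of samples at which no member of $I$ is both top and irrelevant. Then $|\mathcal G_I|\ge2^{(H(1/3)-o(1))n}$.

### 4.3 Classification – Three Classes

With two classes, the same set $B$ determines both the scores and the explanations. With three, a rare class of very large value can determine the scores, while the other two control relevancy. The difficulty is to make some feature of value 1 irrelevant at nearly every point, using only those two classes.

**Example 2.** Let $L=\lceil\log n\rceil+5$. For a nonempty set $w=\{x_1>x_2>\cdots\}$, let $\operatorname{dep}(w)$ be the largest $D\le|w|$ such that
$$x_a-x_{a+1}\le2^{L-a}\quad\text{for all }1\le a<D.$$
Define the families of sets
$$E=\{\{a\}:a\le n/2\}\cup\{\{a,b\}:a\ne b,\ a+b\le n\},\qquad S=\{w:|w|\le5\}\setminus E.$$
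For an integer $\Lambda>1$, put $\kappa_3(w)=\Lambda$ if $w\in S$, and $\kappa_3(w)=\operatorname{dep}(w)\bmod2$ otherwise.

Colouring a set by a few of its consecutive elements is in the spirit of Cole and Vishkin (1986). The family $E$ serves only to break ties.

**Proposition 4.** If $\Lambda$ is large enough in terms of $n$, then $\kappa_3$ exhibits I5 at every $v$ with $|v|>(L+2)^3$. Hence at most $2^{O(\log^4n)}$ samples are free of I5.

### 4.4 Regression – Finite Codomain

With unrestricted outputs, the running example generalizes and is exactly optimal.

**Proposition 5.** For $n\ge2$, let $\rho(\emptyset)=\Lambda$ and $\rho(v)=\max v$ otherwise. If $\Lambda$ is large enough, then $\rho$ exhibits I5 at every $v$ with $|v|\ge2$. Conversely, for $n\ge73$, every model has at least $n+1$ faithful samples.

## 5 Conclusions

Misleading SHAP scores exist whether or not classes are read as numbers, but their possible extent differs greatly. Every two-class model retains exponentially many faithful samples. A three-class model may retain only quasi-polynomially many, and a regression model only $n+1$. Both constructions rely on one output value that is far from the others.

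Two gaps remain. For unrestricted Boolean classifiers, we place the exponent only between $1/16$ and $H(1/3)\approx0.918$. For three classes, our only lower bound is $n+1$, so a polynomial number of exceptions is not ruled out.

## References

Arenas, M.; Rodriguez-Reveco, R.; and Schild, M. A. 2027. A Spectral Theory of Explanations: Connecting SHAP Values with Formal Explanations. arXiv:2612.40833.

Bhattacharjee, R.; Frohnapfel, K.; and von Luxburg, U. 2025. How to safely discard features based on aggregate SHAP values. arXiv:2503.23111.

Cole, R.; and Vishkin, U. 1986. Deterministic coin tossing with applications to optimal parallel list ranking. *Information and Control*, 70.

Hart, S.; and Mas-Colell, A. 1989. Potential, value, and consistency. *Econometrica*, 57.

Huang, X.; and Marques-Silva, J. 2023a. The Inadequacy of Shapley Values for Explainability. arXiv:2302.08160.

Huang, X.; and Marques-Silva, J. 2023b. A Refutation of Shapley Values for Explainability. arXiv:2309.03041.

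Huang, X.; and Marques-Silva, J. 2023c. Refutation of Shapley Values for XAI – Additional Evidence. arXiv:2310.00416.

Ignatiev, A.; Narodytska, N.; Asher, N.; and Marques-Silva, J. 2020. From Contrastive to Abductive Explanations and Back Again. In *AIxIA*.

Létoffé, O.; Huang, X.; and Marques-Silva, J. 2024. SHAP scores fail pervasively even when Lipschitz succeeds. arXiv:2412.13866.

Lundberg, S. M.; and Lee, S. 2017. A Unified Approach to Interpreting Model Predictions. In *NeurIPS*.

Owen, G. 1972. Multilinear extensions of games. *Management Science*, 18.

Shapley, L. S. 1953. A value for $n$-person games. *Contributions to the Theory of Games*, 2.

Stern, A.; and Tettenhorst, A. 2019. Hodge decomposition and the Shapley value of a cooperative game. *Games and Economic Behavior*, 113. arXiv:1709.08318.

## A Supplemental Materials

### A.1 Proofs for SHAP Scores & Potentials

**The kernel.** The function $k$ is strictly decreasing, so $k(d)\le U(d)\le nk(d)$. For $d<n$, the beta integral gives $k(d)\le1/\bigl(n\binom{n-1}{d}\bigr)$. When $2d\le n-1$, comparing $p$ with $1-p$ shows that $k(d)$ is at least half of this bound. Thus, for fixed $0<\gamma<1/2$,
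$$k(\gamma n+O(1))=2^{-(H(\gamma)+o(1))n}.\tag{3}$$

Integrating the derivative of $p^d(1-p)^{n-d}$ gives $nk(0)=1-2^{-n}$ and
$$d\,k(d-1)=(n-d)k(d)+2^{-n}\qquad(1\le d\le n).\tag{4}$$
Subtracting consecutive identities yields
$$(n+1)k(d)=d\,k(d-1)+(n-1-d)k(d+1)+[d=0]\qquad(0\le d<n).$$
Equivalently, for subsets $y,c$ of an $(n-1)$-element set $J$,
$$(n+1)k(|y\oplus c|)=\sum_{j\in J}k(|y\oplus c\oplus j|)+[y=c].\tag{5}$$

**Proof of Lemma 1.** The Shapley weight of $S$ is $\int_0^1t^{|S|}(1-t)^{n-1-|S|}dt$. For given $t$, each feature other than $i$ is fixed with probability $t$ and is otherwise uniform. It is therefore flipped with probability $p=(1-t)/2$. Fixing $i$ changes the mean by half the difference between its two values, and $|dt|=2\,|dp|$. Hence
$$\mathrm{Sc}_i(v)=\int_0^{1/2}\mathbf E\bigl[\tau(v\oplus T_p)-\tau(v\oplus T_p\oplus i)\bigr]\,dp,\tag{6}$$
where $T_p$ contains each $j\ne i$ independently with probability $p$. Expanding the expectation gives (1). Applying (5) to each term, with $J=\mathcal F\setminus i$, gives (2). ∎

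**Proof of Lemma 2.** Let $i$ be top at $v$, and choose it irrelevant if $v\notin\mathcal G$. By (1), $M(v\oplus i)\ge|\mathrm{Sc}_i(v\oplus i)|=M(v)$. Together with (2), this gives
$$(n+2)M(v)\le\sum_jM(v\oplus j)+|\tau(v)-\tau(v\oplus i)|.$$
The last term vanishes when $i$ is irrelevant, which proves the first claim.

For a Boolean classifier, summing over $v$ gives $2\sum_vM(v)\le|\mathcal G|$. By efficiency,
$$n\sum_vM(v)\ge\sum_v|\tau(v)-\mathbf E[\tau]|=2|B|(1-|B|2^{-n})\ge|B|.\qquad∎$$

**Proof of Lemma 3.** By (1), $\mathrm{Sc}_j(v)-\mathrm{Sc}_i(v)=u(v\setminus i)-u(v\setminus j)$. Only points containing exactly one of $i,j$ contribute to this difference. Writing $d_c=|(v\setminus\{i,j\})\oplus c|\le n-2$, the difference is
$$\sum_c\bigl(\tau(c\cup j)-\tau(c\cup i)\bigr)\bigl(U(d_c)-U(d_c+2)\bigr)>0.\qquad∎$$

### A.2 Proofs for Two Classes

**Proof of Proposition 1.** Negating the classifier if necessary, let $B=\tau^{-1}(1)$ be the smaller class. By Lemma 2, we may assume that $|B|\le n2^{n/16}$. Put $x=\lfloor(n+1)/3\rfloor$ and $D=\lceil x/4\rceil$. For each $X\subseteq\mathcal F$ of size $x$, define
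$$P_X=\{v:\ |(v\oplus b)\cap X|\ge D\text{ for all }b\in B\}.$$

*Step 1: $P_X$ is closed under irrelevant flips.* Let $i$ be irrelevant at $v\in P_X$, and let $b\in B$. Since $v\notin B$, the set $v\oplus b$ contains a CXp $T$. There are only two classes, so $v\oplus T\in B$, and hence $|T\cap X|\ge D$. Since $i\notin T$, we have $T\subseteq(v\oplus i)\oplus b$. Thus $v\oplus i\in P_X$.

*Step 2: some $v\in P_X$ has $u(v)\ge k(D)$.* At most $|B|2^{H(1/4)x}$ subsets of $X$ are within distance $D-1$ of the projection of $B$ on $X$. This is less than $2^x$ for large $n$, because $(1-H(1/4))/3>0.0629>1/16$.

So some subset of $X$ is at distance at least $D$ from the projection. Moving it towards a nearest projected point $b\cap X$, we make that distance exactly $D$. Extend it outside $X$ by the values of $b$. The resulting point $v$ lies in $P_X$, and $u(v)\ge U(D)\ge k(D)$.

*Step 3: a maximizer $z$ of $u$ on $P_X$ is faithful.* Write $d_b=|z\oplus b|$ and $g=\sum_{b\in B}k(d_b)$. Then $g\ge u(z)/n\ge k(D)/n$. Call $b$ *near* if $d_b\le0.105n$. We have
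$$H(1/12)+1/16<0.477<0.484<H(0.105).$$
By (3), the points that are not near contribute $o(g)$ to $g$, uniformly in $B$ and $X$. In particular, a near point exists.

Let $t_b=|(z\oplus b)\cap X|/x\ge1/4$. By (1) and (4),
$$-\frac1x\sum_{j\in X}\mathrm{Sc}_j(z)=\sum_{b\in B}\bigl(t_bk(d_b-1)-(1-t_b)k(d_b)\bigr)\ge\sum_{b\in B}k(d_b)\Bigl(\frac{n}{4d_b}-1\Bigr).$$
Near points have $n/(4d_b)>2.38$, so the right side is at least $(1.38-o(1))g$. Therefore $M(z)>g$.

Now let $i$ be irrelevant at $z$. Step 1 and maximality give $\mathrm{Sc}_i(z)=u(z)-u(z\oplus i)\ge0$, while (1) gives $\mathrm{Sc}_i(z)\le g$. Hence $i$ is not top.

*Step 4: counting.* For each faithful $z$ within distance $0.105n$ of $B$, fix a nearest $b\in B$ and put $T_z=z\oplus b$. By Step 3, every $X$ of size $x$ satisfies $|X\cap T_z|\ge D$ for some such $z$.

Now let $X$ contain each feature independently with probability $1/3$. A most likely value of $|X|$ is $x$, so $\Pr[|X|=x]\ge1/(n+1)$. For fixed $z$, Markov's inequality gives
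$$\Pr[|X\cap T_z|\ge D]\le8^{-D}\,\mathbf E\bigl[8^{|X\cap T_z|}\bigr]\le8^{-D}(10/3)^{0.105n}=O(2^{-0.067n}).$$
A union bound yields $|\mathcal G|=\Omega(2^{0.067n}/n)$, which exceeds $2^{n/16}$ for large $n$. ∎

**Proof of Proposition 2.** Fix $1/3<\alpha<\gamma<2/5$, and fix $q>0$ with $1+12q<\alpha/(1-2\alpha)$. In Example 1, let $r=\lfloor\alpha m\rfloor$, and put each $(r+2)$-set in $C$ independently with probability $q$.

We show that, for large $m$, some $C$ works at all samples $y$ and $y\cup n$ with $|y|\ge\gamma m$. There are at most $2\cdot2^{H(\gamma)m}$ other samples, so letting $\gamma$ decrease to $1/3$ proves the proposition.

*Irrelevancy.* Consider pairs $b'\subseteq y$ with $|b'|=r$ and $|y|\ge\gamma m$. Each has $\Omega(m^2)$ sets of size $r+2$ between its members. With probability at least $1-3^m(1-q)^{\Omega(m^2)}$, every such pair has some $c\in C$ with $b'\subseteq c\subseteq y$. Assume this holds.

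Our samples have class 0. Suppose that one of them has a CXp $T$ containing $n$. By minimality, flipping $n$ changes the class at $b=y\oplus(T\setminus n)$, so $|b|\le r$. Extend $b\cap y$ to an $r$-subset $b'$ of $y$, and take $c$ as above. Then $y\setminus c\subseteq T\setminus n$, and flipping $y\setminus c$ gives class 1. This contradicts minimality.

*Scores.* Fix $y$ and $j\le m$. Let $Y_p$ be $y$ with each of its $m$ coordinates flipped independently with probability $p$. Put
$$a_\ell=\int_0^{1/2}\Pr[|Y_p\setminus j|=\ell]\,dp,\qquad A_\ell=a_0+\dots+a_\ell.$$
Thus $a_\ell$ is the sum of $k_m(|(y\setminus j)\oplus c|)$ over the $\ell$-subsets $c$ of $\{1,\dots,m\}\setminus j$. Applying (6) separately to the ball and to $C$ gives
$$|\mathrm{Sc}_n|\ge A_{r-1},\qquad|\mathrm{Sc}_j|\le a_r+Z,\qquad Z=\sum_{c\in C}k_m(|(y\oplus c)\setminus j|).$$

The variable $Z$ is a weighted sum of independent indicators, with mean $q(a_{r+1}+a_{r+2})$. Its largest weight is attained by all $(r+2)$-subsets of $y\setminus j$, and there are at least $m^2$ of them. The Chernoff bound gives $\Pr[Z>2\mathbf E[Z]]\le e^{-qm^2/3}$. So we may also assume that $Z\le2q(a_{r+1}+a_{r+2})$ for all $y$ and $j$.

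For $\ell\le r+1$, sum (5), with $m$ in place of $n$, over all $c$ of size at most $\ell$. This gives
$$(m+1)A_\ell=(m-1)A_{\ell-1}+\ell a_\ell+(\ell+1)a_{\ell+1},$$
that is,
$$(\ell+1)a_{\ell+1}=(m-1-\ell)a_\ell+2A_\ell.$$
Since $\alpha<2/5$, we get $a_{\ell+1}\ge\frac32a_\ell$, and so $A_\ell\le3a_\ell$. Hence $a_{\ell+1}/a_\ell\to(1-\alpha)/\alpha<2$ for $\ell=r+O(1)$ in this range, uniformly in $y$ and $j$. Summing a geometric series, we obtain
$$|\mathrm{Sc}_n|\ge\Bigl(\frac{\alpha}{1-2\alpha}-o(1)\Bigr)a_r>(1+12q)a_r\ge|\mathrm{Sc}_j|.\qquad∎$$

**Proof of Proposition 3.** Again let $B=\tau^{-1}(1)$ be the smaller class, so $u\ge0$. Put $N=n|\mathcal G_I|$. Since $\mathcal G\subseteq\mathcal G_I$, Lemma 2 gives $N\ge|B|$. We may assume that $8nN2^{|I|}\le2^n$, since otherwise $|\mathcal G_I|\ge2^{n-o(n)}$.

For $y\subseteq\mathcal F\setminus I$, let $\tilde u(y)$ be the maximum of $u$ on the fibre $\{v:v\setminus I=y\}$. Let $\theta$ be the $N$-th largest value of $\tilde u$, counted with multiplicity.

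*Step 1: if the fibre of $y$ avoids $\mathcal G_I$, then $\tilde u(y\oplus j)\le2\tilde u(y)$ for all $j\notin I$.* Choose $v$ in the fibre of $y$ with $u(v\oplus j)=\tilde u(y\oplus j)$. Some $i\in I$ is top at $v$. Therefore
$$u(v\oplus j)\le u(v)+|u(v)-u(v\oplus i)|\le2\tilde u(y).$$

*Step 2: $\sum_y\tilde u(y)\le2^{o(n)}N\theta$.* Let $R=B\cup\{v:u(v)>\theta\}$. Then $|R|\le2N2^{|I|}\le2^n/(4n)$. By efficiency,
$$\sum_{v\in R}\sum_j\mathrm{Sc}_j(v)=|B|(1-|R|2^{-n})\ge|B|/2.$$
By (1), the terms with $v\oplus j\in R$ cancel in pairs. By (4), $k(d-1)\le nU(d)+2^{-n}$. So each remaining term is at most $n\,u(v\oplus j)+|B|2^{-n}\le n\theta+|B|2^{-n}$. Thus
$$|B|/2\le n^2|R|\theta+|B|/4.$$
In particular $\theta>0$ and $|B|\le2^{o(n)}N\theta$. Finally, $\binom ndU(d)\le n$ for $d<n$, so $\sum_vu(v)\le n^2|B|$.

*Step 3: entropy.* Fix $s>1$. Let $Y$ have the distribution $\nu$ proportional to $\min(\tilde u/\theta,1)^s$. The normalizing constant is at least $N$. By Jensen's inequality and Step 2,
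$$H(Y)\le\frac{s}{s-1}\log\sum_y\nu(y)^{1/s}\le\frac{s}{s-1}\log\frac{\sum_y\tilde u(y)}{\theta N^{1/s}}\le\log N+o(n).$$

Fix $j\notin I$. At most $|\mathcal G_I|$ pairs $\{y,y\oplus j\}$ have a fibre meeting $\mathcal G_I$. Their total probability is at most $2|\mathcal G_I|/N=2/n$. In every other pair, Step 1 shows that the two probabilities are within a factor $2^s$. By the chain rule, and because conditioning reduces entropy,
$$H(Y)\ge\sum_{j\notin I}H(Y_j\mid Y\setminus j)\ge(n-|I|)\Bigl(1-\frac2n\Bigr)H\Bigl(\frac1{1+2^s}\Bigr).$$
Comparing the two bounds, letting $n\to\infty$ and then $s\downarrow1$, proves the claim. ∎

### A.3 Proof for Three Classes

**Proof of Proposition 4.** Let $|v|>(L+2)^3$ and $i=\min v$. Then $\kappa_3(v)\in\{0,1\}$.

*Feature $i$ is irrelevant.* Suppose that a CXp $T$ contains $i$. Put $b=v\oplus T$ and $b^+=b\cup i$. By minimality, $\kappa_3(b^+)=\kappa_3(v)\ne\kappa_3(b)$.

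We first show that $i$ is among the $\operatorname{dep}(b^+)$ largest elements of $b^+$. If $|b|\le5$, this holds because $\operatorname{dep}(b^+)=|b^+|$. Otherwise neither set lies in $S$, so their depths differ. Deleting an element after the first $\operatorname{dep}(b^+)$ can only preserve, widen or remove the gap that follows them, and so it leaves the depth unchanged. The claim follows.

Thus $b^+$ begins with $x_1>\dots>x_q=i$, where $x_a-x_{a+1}\le2^{L-a}$ for $a<q$. In particular $q\le L+1$. Put $x_0=n+1$.

Since $i=\min v$, the set $v\setminus b^+$ has at least $|v|-q>(L+1)^3$ elements. To each such element $y$ assign the pair of integers $(a,e)$ with
$$x_{a+1}<y<x_a,\qquad2^{e-1}<y-x_{a+1}\le2^e.$$
Here $0\le a\le L$ and $0\le e\le L-a$. There are at most $(L+1)^2$ pairs, so some pair is assigned to at least $L+2$ elements.

Fix that pair and put $\ell=L-a-e+1$, so $1\le\ell\le L+1$. Let $Y$ consist of $\ell$ or $\ell+1$ of these elements. In decreasing order, $b^+\cup Y$ begins with $x_1,\dots,x_a$, then $Y$, then $x_{a+1}$. Its gaps behave as follows.

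- The gaps at positions up to $a$ have not grown, so they meet their bounds.
- The gaps inside $Y$ have positions at most $a+\ell$ and lengths below $2^{e-1}=2^{L-a-\ell}$, so they meet their bounds.
- The gap after $Y$ has position $a+|Y|$ and length above $2^{e-1}\ge2^{L-a-|Y|}$, so it violates its bound.

Hence $\operatorname{dep}(b^+\cup Y)=a+|Y|$, and the two sizes of $Y$ give different parities. But both points arise from $v$ by flipping a subset of $T\setminus i$. By minimality, both have class $\kappa_3(v)$, so they lie outside $S$ and their depths have the same parity. This is a contradiction.

*Feature $i$ is the unique top feature.* The classifier is $\Lambda\mathbf 1_S$ plus a function that does not depend on $\Lambda$. There are finitely many samples, so it suffices to prove the claim for the model $\mathbf 1_S=\beta-\mathbf 1_E$, where $\beta$ is the indicator of the sets of size at most 5.

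For a $t$-subset $y$ of an $(n-1)$-element set, let $\sigma(t)=\sum_ck(|y\oplus c|)$, where $c$ ranges over the 5-subsets of that set. Write $w=|v|>512$. The score of feature $j$ for $\beta$ is $-\sigma(w-1)$ if $j\in v$, and $\sigma(w)$ otherwise.

For $5<t\le n-1$, identity (5) gives
$$t\bigl(\sigma(t-1)-\sigma(t)\bigr)=2\sigma(t)+(n-1-t)\bigl(\sigma(t)-\sigma(t+1)\bigr),$$
where the last term is absent for $t=n-1$. By downward induction, $\sigma(t-1)\ge(1+2/t)\sigma(t)$. In particular, $\sigma(w)\le(1-1/n)\sigma(w-1)$ when $w<n$.

By (4) and monotonicity, $k(d-1)/k(d)\ge\max\{1,(n-d)/d\}\ge n/(2d)$ for $1\le d<n$. Hence
$$\sigma(w-1)\ge\binom{w-1}{5}k(w-6)\ge\binom{w-1}{5}\Bigl(\frac n{2w}\Bigr)^3k(w-3)\ge3n^3k(w-3).$$
By (1), every score for $\mathbf 1_E$ has absolute value at most $n^2k(w-3)\le\sigma(w-1)/(3n)$.

It follows that, for $\mathbf 1_S$, all features in $v$ have negative scores, larger in absolute value than the scores of all features outside $v$.

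It remains to compare $i$ with another $j\in v$, so $j>i$. For $c$ avoiding $i$ and $j$, if $c\cup j\in E$ then $c\cup i\in E$. Thus $\mathbf 1_S(c\cup j)\ge\mathbf 1_S(c\cup i)$. If $i\le n/2<j$, this is strict for $c=\emptyset$. Otherwise $n-i\notin\{i,j\}$, and it is strict for $c=\{n-i\}$. Lemma 3 gives $\mathrm{Sc}_i(v)<\mathrm{Sc}_j(v)<0$.

Finally, at most $(n+1)^{(L+2)^3}$ points have size at most $(L+2)^3$. ∎

### A.4 Proof for Regression

**Proof of Proposition 5.** *The construction.* Let $\Lambda>n$, $|v|\ge2$ and $i=\min v$. Suppose that a CXp $T$ contains $i$. By minimality, the set $v\oplus(T\setminus i)$ has largest element $\max v>i$. Removing $i$ from it does not change the output, which is a contradiction. So $i$ is irrelevant.

By (1), the score of feature $j$ is $-\Lambda k(|v|-1)$ if $j\in v$, and $\Lambda k(|v|)$ otherwise, up to terms that do not depend on $\Lambda$. For large $\Lambda$, the top features therefore lie in $v$, and all scores in $v$ are negative. Lemma 3, which is strict at $c=\emptyset$, shows that $i$ is the unique top feature.

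*The lower bound.* Suppose that $n\ge73$ and $|\mathcal G|\le n$. Scale the model so that $\max_vM(v)=1$. Put $\psi(d)=k_{n+1}(d)/k_{n+1}(0)$ and
$$F(v)=M(v)-\sum_{z\in\mathcal G}\psi(|v\oplus z|).$$
On $\mathcal G$ we have $F\le0$. Outside $\mathcal G$, Lemma 2 and (5), with $n+1$ in place of $n$, give $(n+2)F(v)\le\sum_jF(v\oplus j)$. So $F$ cannot have a positive maximum.

By (4), $\psi(1)\le1/n$, and $\psi(d)\le2/(n(n-1))$ for $d\ge2$. If $v\notin\mathcal G$ has $a(v)$ faithful neighbours, it follows that
$$M(v)\le\frac{a(v)}n+\frac2{n-1}.$$
Call $v$ *heavy* if $v\notin\mathcal G$ and $M(v)\ge1/3$. A heavy point has $a(v)\ge n/3-3$. Two distinct points have at most two common neighbours. Four heavy points would thus give $|\mathcal G|\ge4(n/3-3)-12>n$, so there are at most three.

Choose $v_0$ and $i$ with $|\mathrm{Sc}_i(v_0)|=1$, and put $v_1=v_0\oplus i$. Both points have $M=1$, so both are faithful by Lemma 2. For each $j\ne i$, the potential changes by 1 in absolute value along the path
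$$v_0,\quad v_0\oplus j,\quad v_1\oplus j,\quad v_1.$$
One of its three steps changes it by at least $1/3$. Hence each of the $n-1$ disjoint pairs $\{v_0\oplus j,v_1\oplus j\}$ contains a faithful point or a heavy point.

Since $|\mathcal G|\le n$, some pair contains no faithful point, and so it contains a heavy point $v$. Let $W$ consist of $v_0$, $v_1$ and all the pairs. At most three pairs lack a faithful point, so $W$ contains at least $n-2$ faithful points. At most two faithful points therefore lie outside $W$. The point $v$ has exactly two neighbours in $W$, so $a(v)\le4<n/3-3$. This is a contradiction. ∎
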